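# Margins and Conditional Samples: A Universal Sketch for Multi-way Tables of Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be learned about several sparse vectors from sketches computed separately for each vector. The number of vectors and the alphabet are fixed, at least half of the $D$ coordinates are zero in every vector, and randomness is shared. A sketch reads the non-zero entries once, in an order it does not control.

For two contingency tables with the same margins we define an explicit quantity $\kappa$. Among order-independent sketches, which include linear sketches, min-wise sketches and Conditional Random Sampling, the number of bits needed to distinguish the tables is $\kappa$ up to powers of $\log D$. Every sketch, order-independent or not, needs $\Omega(\kappa^{1/6})$ bits. Consequently one linear sketch solves every task that depends only on the table. Its overhead is polylogarithmic against the best order-independent sketch for the task, and polynomial against the best sketch.

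We also find the approximation threshold, for polylogarithmic sketches, of every non-negative coordinate-wise statistic that vanishes at zero. Arbitrarily small relative error is possible exactly when the summand is a function of a sum in a finite abelian group and vanishes only when that sum is zero.

## 1. Introduction

We give a single sketch for multi-way statistics of sparse, finite-valued data, together with lower bounds showing that little is lost by using it.

Let the data be a matrix with $D$ columns, such as a term-by-document matrix after quantization. Each row is sketched separately. Later, $m$ rows are selected, and a question is asked about their $m$-way contingency table.

Li, Church and Hastie (2006) proposed Conditional Random Sampling (CRS) for this setting. CRS turns coordinated samples of non-zero entries into a sample of columns, and then improves the estimated table using the known margins. Its main attraction is that one sketch serves all summary statistics. It is not always the best sketch, however. In their comparison on 0/1 data, random projections win when two rows nearly coincide.

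This leaves a basic question: what can a sketch know about a contingency table beyond its margins and a sample? We show that there is essentially one more operation. The rows can be encoded in an abelian group and added, so that frequent kinds of columns cancel. One can then sample *conditionally on not cancelling*.

Our results assume a fixed $m$, a fixed alphabet, sparse tables, shared randomness, and one pass in arbitrary order.

- **Two tables (Theorem 1).** An explicit formula gives the sketch size needed to distinguish them. It is tight up to logarithmic factors for order-independent sketches, and up to a polynomial for all sketches.
- **One sketch for every task (Theorem 2).** Margins and conditional samples replace any other sketch, with overheads of the same two kinds.
- **Relative error (Theorem 3).** Every statistic $\sum_j g(\text{column } j)$ with $g\ge0$ and $g(0)=0$ has an explicit threshold $\rho(g)$. Ratios above it need $O(\log^3D)$ bits. Ratios below it need $\Omega(D^{1/3})$ bits. Table 1 gives examples.

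**Table 1:** Approximation thresholds for three 0/1 rows.

| Statistic | $\rho(g)$ |
|---|---|
| Number of columns in which the rows are not all equal | 1 |
| Number of columns with an odd number of ones | 1 |
| Total number of ones in those odd columns | 3 |
| Number of columns violating "row 3 = row 1 OR row 2" | $\infty$ |
| Size of the three-way intersection | $\infty$ |

Section 2 describes the sketch, and Section 3 reviews earlier work. Sections 4 and 5 give the theorems. Section 6 compares the optimum with CRS and shows why the assumption on order is needed. The lower bounds are proved in the appendices.

## 2. The Sketching Procedure

### 2.1 Tables and Sketches

Fix $m\ge2$ and a finite alphabet $\Sigma$ containing 0. A *cell* is a possible column $v\in\Sigma^m$, and $N=|\Sigma|^m$. The *table* $X$ of an $m\times D$ matrix records the number $X_v$ of columns equal to $v$. We write $X(S)=\sum_{v\in S}X_v$. The table and the matrix are *sparse* if $X_0\ge D/2$.

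Let $e(v)\in\mathbb Z^{m(|\Sigma|-1)}$ be the indicator vector of the pairs $(i,v_i)$ with $v_i\ne0$. The *margins* of $X$ are $\sum_vX_ve(v)$, that is, the histograms of the rows.

An *$s$-bit sketch*, $s\ge1$, keeps one of $2^s$ states for each row. It reads the row's non-zero entries (column ID, value) once. Its transitions may depend on the row index and on a shared random seed, whose length is not counted. The estimator sees the seed and the $m$ final states. Guarantees must hold for every fixed choice of reading orders.

A sketch is *order-independent* if its state depends only on the seed and the set of entries read. Examples are CRS, min-wise sketches, and random projections in exact integer arithmetic.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $m$ and $|\Sigma|$, and in Section 5 also on $g$. The letter $C$ denotes a sufficiently large such constant. We take $D\ge2$ and make no claims about running time.

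### 2.2 Which Columns Can Be Cancelled?

Let $Z$ be a set of cells containing 0, and let $\Lambda_Z$ be the group generated by $\{e(z):z\in Z\}$. Write $v\equiv w$ if $e(v)-e(w)\in\Lambda_Z$. This partitions the cells into *$Z$-classes*. The class of 0 is the *zero class*. Let $n_Z(X)$ be the number of columns outside it.

For $Z=\{0\}$, every class is a single cell and $n_Z$ counts the non-zero columns. This is the case used by CRS. For two rows and $Z=\{(a,a):a\in\Sigma\}$, the number $n_Z$ is the Hamming distance.

For tables $X,Y$ with the same margins, define

$$
\kappa(X,Y)=\min\frac{n_Z(X)+n_Z(Y)}{\max\{1,(\sqrt{X(c)}-\sqrt{Y(c)})^2\}},\qquad
\kappa_1(X,Y)=\min\frac{n_Z(X)+n_Z(Y)}{|X(c)-Y(c)|}. \tag{1}
$$

Both minima run over all $Z$ and all non-zero $Z$-classes $c$ with $X(c)\ne Y(c)$. They are infinite if $X=Y$.

Put $n=n_Z(X)+n_Z(Y)$. Then $|X(c)-Y(c)|\le\sqrt{n/\kappa}\,\sqrt{2n}$ and $|n_Z(X)-n_Z(Y)|\le Nn/\kappa_1$. Hence

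$$
\kappa_1\ge\sqrt{\kappa/2},\qquad\text{and}\qquad \min\{n_Z(X),n_Z(Y)\}\ge n/3\ \text{ if }\kappa_1\ge3N. \tag{2}
$$

### 2.3 The Two Stages

**Lemma 1.** *For every $k\ge1$ there is a linear sketch of $O(k\log^3D)$ bits with the following property. On a sparse matrix with table $X$, with probability at least $0.99$, it yields a set of candidates that contains $X$. Every candidate $\hat X$ is a sparse table with the margins of $X$ and with $\kappa(X,\hat X)>k$.*

*Proof.* Choose $q$ so that, for every $Z$, distinct $Z$-classes remain distinct in the finite group

$$A_Z=\mathbb Z^{m(|\Sigma|-1)}\big/\big(\Lambda_Z+q\mathbb Z^{m(|\Sigma|-1)}\big).$$

Such a $q$ exists: a non-zero element of a finitely generated abelian group fails to be divisible by some integer, and we take a common multiple of finitely many such integers.

*Sketching stage.* Let $b=\lceil C_1k\log D\rceil$, with $C_1$ large. For $l=0,\dots,\lceil\log_2D\rceil$, let $S_l$ contain each column independently with probability $2^{-l}$. Let $H$ be a uniformly random 0/1 matrix with $R=\lceil Cb\log D\rceil$ rows and $D$ columns. For every level $l$ and non-zero letter $a$, a row $u$ stores

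$$H\cdot\big(\mathbf 1[u_j=a,\ j\in S_l]\big)_{j\le D}\pmod q .$$

It also stores its histogram.

*Estimation stage.* Fix $Z$ and $l$. Let $y\in A_Z^D$ hold the class of column $j$ for $j\in S_l$, and zero elsewhere. By linearity, the $m$ sketches determine $Hy$. Each $y'\ne y$ satisfies $Hy'=Hy$ with probability at most $2^{-R}$, and at most $(D|A_Z|)^b$ vectors have $b$ or fewer non-zero entries. So with probability $0.995$, for all $Z$ and $l$, we learn whether $y$ has at most $b$ non-zero entries, and we decode $y$ if it does.

By Chernoff's bound, with probability $0.995$, the number $T_l(S)$ of sampled columns with cells in $S$ satisfies

$$\big(\sqrt{T_l(S)}-\sqrt{2^{-l}X(S)}\big)^2\le C\log D\quad\text{for all $l$ and $S$}. \tag{3}$$

A candidate is a sparse table with the stored margins that satisfies (3) for every decoded non-zero class count, and matches those counts exactly when $l=0$. Thus $X$ is a candidate.

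Fix $Z$ and a candidate $\hat X$. Let $l$ be the first decoded level, which exists by (3), and put $p=2^{-l}$. If $l=0$, the class counts of $X$ and $\hat X$ agree. Otherwise level $l-1$ was not decoded, and (3) gives

$$n_Z(X)\ge \frac b{8p},\qquad \Big(\sqrt{X(c)}-\sqrt{\hat X(c)}\Big)^2\le\frac{4C\log D}p .$$

The ratio in (1) therefore exceeds $k$. ∎

## 3. Brief Review of Earlier Work

The ingredients of Lemma 1 are known. Adding separately computed syndromes goes back to Körner and Marton (1979). Subsampling followed by sparse recovery is standard in dynamic streams (Frahling et al., 2005). Our contribution is the converse.

The closest classifications concern two parties. Ghazi et al. (2016) determine the communication complexity of permutation-invariant functions of two binary strings, up to a polynomial and an additive logarithm. Huang and Ye (2026) treat two strings over a fixed alphabet, characterizing the quantum cost and bounding the classical cost in terms of it. For the particular statistic of multi-way set intersection, Pagh et al. (2014) give nearly matching bounds. These papers place no streaming restriction on the parties. Section 6.2 shows that our classification is false without such a restriction.

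Zero-one laws are known for functions of a single frequency (Braverman and Ostrovsky, 2010; Braverman et al., 2016). For entries that arrive as increments, Guha et al. (2008) show that a sketchable distance must be nearly shift-invariant. Theorem 3 is an exact multi-way counterpart for entries that arrive whole.

Li et al. (2014) and Hosseini et al. (2019) convert streaming algorithms into linear sketches. They use many updates to each coordinate, and such conversions can fail for restricted streams (Kallaugher and Price, 2020). Here each entry is read once and never deleted.

Our proofs use margin-preserving moves (Graver, 1975; Diaconis and Sturmfels, 1998), the Hellinger method of Bar-Yossef et al. (2004), and the message-sampling idea of Babai and Kimmel (1997). The passage from indistinguishability to a universal algorithm is in the spirit of Valiant (2011).

## 4. The Optimal Sketch Size

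A sketch *distinguishes* $X$ from $Y$ if it identifies the table with probability at least $2/3$ on every matrix having one of these tables. If the margins differ, $O(\log D)$ bits suffice.

**Theorem 1.** *Let $X\ne Y$ be sparse tables with the same margins.*

1. *A linear sketch of $O(\kappa\log^3D)$ bits distinguishes them.*
2. *An order-independent $s$-bit sketch that distinguishes them has $s+\log D\gtrsim\kappa/\log^2D$.*
3. *Any $s$-bit sketch that distinguishes them has $s\gtrsim\kappa_1^{1/3}\gtrsim\kappa^{1/6}$.*

Part 1 is Lemma 1 with $k=\kappa$, since the wrong table is then not a candidate.

For the other parts, fix the seed and a function $f$ from the $m$ final states to $[0,1]$. Let $\varphi(X)$ be the expectation of $f$ on a uniformly random matrix with table $X$, read in the random order of Appendix C.1. Put

$$\lambda=(s+\log D)\log^2D .$$

Appendices B and C prove that, for sparse tables with the same margins,

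$$|\varphi(X)-\varphi(Y)|\lesssim\sqrt{\lambda/\kappa}\quad\text{for order-independent sketches}, \tag{4}$$

$$|\varphi(X)-\varphi(Y)|\lesssim(s^3/\kappa_1)^{1/6}\quad\text{for all sketches}. \tag{5}$$

Averaging over the seed gives parts 2 and 3.

A *task* specifies a set of acceptable answers for each sparse table. Examples are estimating distances or mutual information, and testing independence. The allowed error may depend on the table in any way.

**Theorem 2.** *Suppose an $s$-bit sketch solves a task with probability $0.9$ on all sparse matrices. Then the sketch of Lemma 1 solves it with probability $0.8$, using $O(s^6\log^3D)$ bits. If the given sketch is order-independent, $O((s+\log D)\log^5D)$ bits suffice.*

*Proof.* Take $k=Cs^6$ or $k=C\lambda$, respectively, and choose a candidate $\hat X$. Simulate the given sketch, with a fresh seed, on a random matrix with table $\hat X$ read in the order of Appendix C.1. Output its answer.

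Let $f$ indicate that the answer is acceptable for the true table $X$. By (2), (4) and (5), replacing $X$ by $\hat X$ changes the expectation of $f$ by at most $0.05$. ∎

The task enters only at the estimation stage, so it may be chosen after the data have been sketched.

## 5. Which Statistics Admit Relative Error?

Fix $g:\Sigma^m\to[0,\infty)$ with $g(0)=0$, and let $G=\sum_vg(v)X_v$. A *$\beta$-approximation* returns $\hat G\in[G,\beta G]$ with probability $2/3$ on every sparse matrix. Take $Z=\{v:g(v)=0\}$ and define

$$\rho(g)=\max_{v\equiv w}\frac{g(v)}{g(w)},$$

where $0/0=1$ and a positive number divided by zero is $\infty$.

**Theorem 3.**

1. *If $\rho(g)<\infty$ and $0<\epsilon<1$, a linear sketch of $O(\epsilon^{-2}\log^3D)$ bits gives a $(1+\epsilon)\rho(g)$-approximation.*
2. *If $1\le\beta<\rho(g)$, every $\beta$-approximation needs $\Omega(D^{1/3})$ bits. An order-independent one needs $\Omega(D/\log^2D)$ bits.*
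3. *We have $\rho(g)=1$ if and only if*
$$g(v)=\gamma\big(\psi_1(v_1)+\dots+\psi_m(v_m)\big)$$
*for maps $\psi_i$ into a finite abelian group and a function $\gamma\ge0$ vanishing exactly at 0.*

*Proof.* (1) Let $\bar g(c)$ be the maximum of $g$ on the class $c$. It vanishes on the zero class, and $G\le\sum_c\bar g(c)X(c)\le\rho(g)G$. Also $n_Z(X)\lesssim G$. Apply Lemma 1 with $k=C/\epsilon^2$. By (2), replacing $X$ by a candidate changes the sum by $O(G/\sqrt k)$. Rescale the result.

(2) Choose $v\equiv w$ with $g(v)>\beta g(w)$. There are bounded multisets $B,B'$ of cells of $Z$ such that $\{v\}+B$ and $\{w\}+B'$ have the same margins. Add $\lfloor D/(4N)\rfloor$ copies of every cell of $Z$ to both, and fill up with zeros. For large $D$ this gives sparse tables $X,Y$ whose statistics are $g(v)$ and $g(w)$. A $\beta$-approximation distinguishes them.

If $\Lambda_{Z'}\supseteq\Lambda_Z$, their $Z'$-class counts agree. For every other $Z'$ we have $n_{Z'}(X)\gtrsim D$, while the counts differ by $O(1)$. Thus $\kappa,\kappa_1\gtrsim D$, and Theorem 1 applies.

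(3) If $\rho(g)=1$, use the group $A_Z$, and set $\gamma=1$ on elements that represent no cell. Conversely, $g(0)=0$ lets us normalize $\psi_i(0)=0$. The homomorphism $e(v)\mapsto\sum_i\psi_i(v_i)$ then kills $\Lambda_Z$, so $g$ is constant on classes. ∎

## 6. Theoretical Comparisons

### 6.1 Conditional Random Sampling and Random Projections

Let $F=n_{\{0\}}(X)+n_{\{0\}}(Y)$, and fix $\theta>0$. Suppose the vectors $e(v)$ with $X_v\ge\theta F$ generate the whole lattice. For 0/1 data this holds if each row has $\theta F$ ones that it shares with no other row.

Then every $Z$ with a non-zero class has $n_Z(X)\ge\theta F$. Moreover,

$$(\sqrt{X(c)}-\sqrt{Y(c)})^2\le\sum_{v\in c}(\sqrt{X_v}-\sqrt{Y_v})^2 .$$

So $Z=\{0\}$ attains $\kappa$ up to a factor $O(1/\theta)$. On such data, plain coordinated sampling with margins is optimal among order-independent sketches, up to logarithms.

For two 0/1 rows, put $M=\max(X_{10},X_{01})$ and $\mu=\min(X_{10},X_{01},X_{11})\ge4$. Change the inner product by $\delta$ while keeping the margins, where $\sqrt\mu\le\delta\le\mu/2$. Only $Z=\{00\}$ and $Z=\{00,11\}$ contribute to (1), and

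$$\kappa\asymp M\mu/\delta^2 .$$

In this range, the best squared resolution of an order-independent sketch of size $k$ is $M\mu/k$, up to logarithms.

The maximum likelihood variance of CRS is of order $(X_{11}+M)\mu/k$ (Li et al., 2006, equation (25)). This matches the optimum unless $X_{11}\gg M$, which is the region where their comparison can favor random projections. There the variance of random projections is of order $M^2/k$. When also $\mu\ll M$, neither method matches the optimum.

### 6.2 Sorted Postings

The lower bounds can fail if entries are guaranteed to arrive sorted by column ID. The following example is adapted from the Pauli relation of Brakensiek et al. (2025).

Take $\Sigma=\{0,1,2,3\}$ and six rows, indexed by the permutations $\pi$ of $\{1,2,3\}$. For $a=1,2,3$, let $b_a=(a,\dots,a)$ and $w_a=(\pi(a))_\pi$. Then $\sum_ae(b_a)=\sum_ae(w_a)$.

Let $P_0=I$, let $P_1,P_2,P_3$ be the Pauli matrices, and put $P(v)=\bigotimes_iP_{v_i}$. Let $\chi(v)=-1$ if the first entry of $v$ is non-zero, and $\chi(v)=1$ otherwise. Let $\mathcal H$ be the group generated by $(P(v),\chi(v))$ for $v=b_1,b_2,b_3,w_1,w_2$. Set $g(v)=0$ if $(P(v),\chi(v))\in\mathcal H$, and $g(v)=1$ otherwise.

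The six matrices $P(b_a),P(w_a)$ commute and square to $I$. Also $P(w_1)P(w_2)=P(w_3)$. Among the five generating matrices, the only non-empty subset with a scalar product gives $P(b_1)P(b_2)P(b_3)=-I$. Hence no product of an odd number of them equals $P(w_3)$. So $g(w_3)=1$ although $w_3\equiv0$, and $\rho(g)=\infty$. By the proof of Theorem 3, testing $G=0$ needs $\Omega(D^{1/3})$ bits.

On sorted postings, $O(1)$ bits suffice. Each row multiplies its Pauli matrices over a shared uniformly random subset of the columns, and the first row also multiplies the signs $\chi$. The estimator tests membership in $\mathcal H$. The test always passes if $G=0$. Otherwise consider the last column with $g=1$. Whatever the other choices, including it and excluding it cannot both pass, so the test fails with probability at least $1/2$.

In particular, Theorem 1 cannot follow from a communication lower bound in which each party holds one row.

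## 7. Conclusion

For sparse data with fixed $m$ and alphabet, read in arbitrary order, one sketch suffices for all questions about the contingency table. It stores the margins and supports sampling after cancellation in abelian groups. Against order-independent sketches it loses only logarithmic factors.

Two questions remain. We do not know whether the polynomial gap for order-dependent sketches is real. We also have no classification for sorted postings, where non-abelian groups give additional sketches.

## References

L. Babai and P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *CCC*, 1997.

Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist and M. Wahlström. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.

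V. Braverman, S. R. Chestnut, D. P. Woodruff and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. *PODS*, 2016.

V. Braverman and R. Ostrovsky. Zero-one frequency laws. *STOC*, 2010.

P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

G. Frahling, P. Indyk and C. Sohler. Sampling in dynamic data streams and applications. *SoCG*, 2005.

B. Ghazi, P. Kamath and M. Sudan. Communication complexity of permutation-invariant functions. *SODA*, 2016.

J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Programming*, 1975.

S. Guha, P. Indyk and A. McGregor. Sketching information divergences. *Machine Learning*, 2008.

K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

Y. Huang and Z. Ye. Quantum advantage of permutation-invariant functions in communication complexity. arXiv:2609.40116, 2026.

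J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.

J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.

P. Li, K. W. Church and T. J. Hastie. Conditional Random Sampling: a sketch-based sampling technique for sparse data. Technical Report 2006-8, Department of Statistics, Stanford University, 2006.

Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

R. Pagh, M. Stöckel and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.

P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

## Appendix A. Moves and Configurations

In proving (4) and (5) we may assume that the right-hand side is a small constant or less. In particular $\kappa_1\ge3N$.

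### A.1 A Monotone Path Between the Tables

A *move* is an integer vector $\Delta$ on the cells with zero total and zero margins. Write $\Delta'\sqsubseteq\Delta$ if $\Delta'(S)$ lies between 0 and $\Delta(S)$ for every set $S$ of cells. Call the minimal non-zero moves *primitive*. There are finitely many, by Dickson's lemma applied to each sign pattern of $(\Delta(S))_S$.

By repeated subtraction, $Y-X$ is a sum of primitive moves, each $\sqsubseteq Y-X$. Apply them one at a time, with equal moves consecutive. Along this path every count $W(S)$ changes monotonically from $X(S)$ to $Y(S)$. So every $W$ on the path is a sparse table.

Let $\Delta$ be the move applied at $W$. List the cells as $z_0=0,z_1,z_2,\dots$ in decreasing order of their counts $t_r=W_{z_r}$, and put $Z_r=\{z_0,\dots,z_r\}$. Let $r^*\ge1$ be the least $r$ for which $\Delta$ sums to zero on every $Z_r$-class.

For $1\le r\le r^*$, some non-zero $Z_{r-1}$-class $c$ has $\Delta(c)\ne0$, and hence $X(c)\ne Y(c)$. By monotonicity and (2),

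$$t_r\ge\frac{n_{Z_{r-1}}(W)}N\ge\frac{n_{Z_{r-1}}(X)+n_{Z_{r-1}}(Y)}{3N}. \tag{6}$$

If $\Delta$ occurs $n$ times on the path, then $n\le|X(c)-Y(c)|$. Therefore

$$t_{r^*}\gtrsim\kappa\qquad\text{and}\qquad t_{r^*}\gtrsim n\kappa_1. \tag{7}$$

A *$Z$-exchange* is a pair of lists of cells $B=(b_1,\dots,b_L)$ and $B'=(b_1',\dots,b_L')$ with the same margins, with $L=O(1)$, and with $b_p\equiv b_p'$ for each $p$. We also regard the lists as count vectors. The negative and positive parts of $\Delta$ form a $Z_{r^*}$-exchange.

### A.2 Replacing a Column by a Change in a Block

Both lower bounds use the same idea. A small sketch cannot tell whether a frequent cell was placed in a particular column or whether a large block of other columns was altered. Several blocks can stand in for the same column, and each row can cancel their effects in its own way.

Fix $Z$ and $O(1)$ columns, called *positions*. To each position $p$ and each non-zero $z\in Z$, attach $O(1)$ *blocks* of further columns, all disjoint. Each block has two specified fillings by the cells $z$ and 0, called *low* and *high*.

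A *configuration* puts a cell at each position and selects a filling of each block. Its *content* at $p$ is

$$e(\text{cell at }p)+\sum_z(\text{number of high blocks attached to }(p,z))\,e(z).$$

A non-zero letter is *active* in row $i$ if it equals $z_i$ for some $z\in Z$. For a block attached to $(p,z)$ with $z_i\ne0$, a *swap* in row $i$ is the replacement

$$(z_i\text{ at }p,\ \text{block low})\ \longleftrightarrow\ (0\text{ at }p,\ \text{block high}).$$

**Lemma 2.** *Suppose two configurations have the same content, and each $(p,z)$ has a spare block that is low in both. Then in each row they have the same entries with inactive non-zero letters. After those entries are deleted, $O(1)$ swaps turn one row into the other.*

*Proof.* Inactive letters can be read off from the content. In each configuration, use the spare blocks to swap away all active letters at the positions. For each position and active letter, the numbers of high blocks now agree. Two swaps transfer the high filling from one block to another with the same position and letter. Blocks with $z_i=0$ have no entries in row $i$. ∎

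## Appendix B. Order-independent Sketches

Write $\sigma$ for the tuple of the $m$ states.

### B.1 One Exchange

**Lemma 3.** *Let $(B,B')$ be a $Z$-exchange in which $B$ contains every cell of $Z$. Let $a\ge1$ be an integer and $t\ge C\lambda$. Suppose $V$ is a table such that $V-aB-(a-1)B'$ is non-negative and at least $t$ on $Z$. Then*

$$|\varphi(V)-\varphi(V-B+B')|\lesssim\sqrt{\lambda/(ta)} .$$

*Proof.* **Step 1: an exchange is a second difference.** Identify an arrangement of cells at $L$ positions with its list of $e$-vectors. Write $z@p$ for the cell $z$ at position $p$. Let $\Gamma$ be generated by the differences $z@p-z@p'$, $z\in Z$. It consists of the lists with entries in $\Lambda_Z$ and sum zero.

For $\pi\in S_L$, let $\alpha_\pi,\alpha_\pi'$ be the arrangements of $B,B'$ under $\pi$. Then $\gamma_\pi=\alpha_\pi'-\alpha_\pi$ lies in $\Gamma$, and $\sum_\pi\gamma_\pi=0$.

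In the real vector space with a basis symbol $[y]$ for each list $y$, consider the *mixed differences*

$$[\alpha+\gamma]-[\alpha]-[\tilde\alpha+\gamma]+[\tilde\alpha],$$

where $\alpha,\tilde\alpha$ are arrangements of $B$ and $\gamma\in\Gamma$. Modulo their span, $\partial(\gamma)=[\alpha+\gamma]-[\alpha]$ does not depend on $\alpha$.

Since $B$ contains $z$ and 0, each generator $\gamma'$ of $\Gamma$ has the form $\tilde\alpha-\alpha$. Hence

$$\partial(\gamma+\gamma')=([\tilde\alpha+\gamma]-[\tilde\alpha])+([\tilde\alpha]-[\alpha])=\partial(\gamma)+\partial(\gamma').$$

So $\partial$ is additive, and $\sum_\pi\partial(\gamma_\pi)=0$. That is,

$$\frac1{L!}\sum_\pi([\alpha_\pi']-[\alpha_\pi])\ \text{ is a linear combination of mixed differences.} \tag{8}$$

Fix one such combination. It involves $O(1)$ elements $\gamma$, with bounded coefficients. Write each of these elements as a sum of generators. For each occurrence of a generator $z@p-z@p'$, reserve an *up* block attached to $(p,z)$ and a *down* block attached to $(p',z)$. Also reserve a spare up block for each $(p,z)$.

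**Step 2: the random matrix.** Let $K=\lceil\log_2D\rceil$. Each block consists of $8K$ *pieces*, each of $n_0=\lfloor\theta t/K\rfloor$ columns, where $\theta$ is a small constant. Every column of a block for $z$ holds $z$ or 0 according to a fair coin.

For each $z$, add a buffer as large as all its blocks together. Fill an initial segment of the buffer with $z$, and the rest with 0, so that these blocks and the buffer together are exactly half full.

Next take $2a-1$ *groups* of $L$ columns. A random $a-1$ of them hold $B'$, and the others hold $B$, in independent uniform arrangements. The remaining columns hold the rest of $V$.

Assign column IDs uniformly at random: first to the pieces in turn, then to the groups, then to everything else. This gives a uniformly random matrix with table $V$. Choosing $a$ groups for $B'$ instead gives the table $V-B+B'$.

**Step 3: most groups are hidden.** For a filling $u$ of a piece $I$, viewed as a matrix that is zero elsewhere, let $\tau(u)=(\sigma(u),\text{number of non-zero columns})$. For a column $p\notin I$, let $P,Q$ be the laws of $\tau(u)$ and $\tau(u+z@p)$. Put

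$$\eta(p,I)=\sum(\sqrt P-\sqrt Q)^2 .$$

If a fair bit selects between $P$ and $Q$, its mutual information with the outcome is at least a constant times this quantity (Bar-Yossef et al., 2004). Toss independent coins on $I\cup\{p\}$. Their mutual informations with $\tau$ sum to at most the entropy of $\tau$, which is $O(s+\log D)$. So for a random new piece and a random unused column,

$$\mathbb E\,\eta(p,I)\le C(s+\log D)/n_0 .$$

Call a piece *good* if the average of $\eta(p,I)$ over the columns unused just after its selection is at most twice this bound. Given the earlier pieces, it is good with probability at least $1/2$. Except with probability $O(D^{-2})$, every block has $K$ good pieces. Assume this, and *retain* the first $K$ good pieces in each block.

Let $\eta(p)$ be the sum of $\eta(p,I)$ over all retained pieces. The pieces occupy at most $D/2$ columns, so the average of $\eta(p)$ over the other columns is $O(\lambda/t)$.

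Let $\eta_j$ be the sum of $\eta(p)$ over group $j$. Call the group *exposed* if $\eta_j>1/48$, and *hidden* otherwise. Let $\nu$ be the number of exposed groups. Then

$$\mathbb E\sum_j\eta_j\lesssim\frac{a\lambda}t,\qquad \mathbb E\,\nu\lesssim\frac{a\lambda}t,\qquad \Pr(\nu>a/2)\lesssim\frac\lambda{ta}. \tag{9}$$

Indeed, $\nu$ is at most the number of group columns with $\eta(p)>1/(48L)$. That number is hypergeometric, with mean $O(a\lambda/t)\le a/4$ and variance at most its mean. Chebyshev's inequality gives the last bound.

From now on fix all column IDs.

**Step 4: switching a block.** Fix a hidden group $j$, and identify its columns with the $L$ positions. Consider an up block attached to $(p,z)$.

Call a retained piece *usable* if $Q\le2P$ at the value $\tau(u+z@p)$. It is unusable with probability

$$Q\{Q>2P\}\le12\,\eta(p,I)\le1/4 .$$

If it is usable, we can replace $u$ by a uniformly random $u'$ with $\tau(u')=\tau(u+z@p)$. On the usable event, $u'$ has sub-probability density

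$$d=(Q/P)\,\mathbf 1\{Q\le2P\},$$

evaluated at $\tau(u')$, relative to the uniform law. We have $d\le2$ and

$$\mathbb E(d-1)^2\le(1+\sqrt2)^2\eta(p,I)+P\{Q>2P\}\le12\,\eta(p,I).$$

*Switch* the block by making this replacement in its first usable retained piece. If there is none, leave the block unchanged and declare failure. Failure has probability at most $4^{-K}\le D^{-2}$.

Let $E_l$ indicate that retained piece $l$ is unusable. The switched block has density

$$d_1+E_1d_2+\dots+E_1\cdots E_{K-1}d_K+E_1\cdots E_K .$$

The pieces are independent, so the $L^2$ norms of the terms after the first are bounded by a geometric series. This density is therefore within $O(\sqrt{\eta_j})$ of 1 in $L^2$.

For an up block, the original filling is low and the switched filling is high. For a down block, interchange $P$ and $Q$ and require $\tau(u'+z@p)=\tau(u)$, so the original filling is high. In both cases, unless there is a failure, order-independence gives

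$$\sigma(\text{low}+z@p)=\sigma(\text{high}). \tag{10}$$

**Step 5: the first-order terms cancel.** Fix which groups hold $B'$, and let $j$ be a hidden group holding $B$. For each $\gamma$ in (8), switch its reserved blocks independently. The resulting density $\xi_{j,\gamma}$ is a product over $O(1)$ blocks, so

$$\mathbb E(\xi_{j,\gamma}-1)^2\lesssim\eta_j .$$

Put $\xi_{j,0}=1$. Up and down blocks come in pairs, so the buffers do not change unless there is a failure.

For an arrangement $\alpha$ of $B$ or $B'$, let $F(\alpha,\gamma)$ be the expectation of $f\,\xi_{j,\gamma}$ when $\alpha$ is put in group $j$. This is the expectation of $f$ after the blocks of $\gamma$ are switched.

Suppose $\alpha+\gamma=\tilde\alpha+\tilde\gamma$. Starting from the same original fillings, the two configurations have the same content, so Lemma 2 applies. By (10), each swap preserves the state of its row, because the block and its position can be read first. The deleted entries can be read last. Hence

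$$F(\alpha,\gamma)=F(\tilde\alpha,\tilde\gamma)+O(D^{-2}).$$

We may therefore evaluate (8) using $F$. If $\alpha_j$ is the random arrangement in group $j$, a mixed difference evaluates to

$$\mathbb E\big[f\,\psi(\alpha_j)\,(\xi_{j,\gamma}-1)\big],\qquad \psi=\frac{\mathbf 1_\alpha}{\Pr(\alpha)}-\frac{\mathbf 1_{\tilde\alpha}}{\Pr(\tilde\alpha)} .$$

The function $\psi$ is bounded and has mean zero. So changing group $j$ from $B$ to $B'$ changes $\mathbb Ef$ by $\mathbb E[fS_j]+O(D^{-2})$, where $\mathbb ES_j^2\lesssim\eta_j$.

Each $S_j$ depends only on $\alpha_j$ and the block fillings, and has mean zero given the fillings. The $S_j$ are therefore orthogonal. If $\nu\le a/2$, at least $a/2$ hidden groups hold $B$. By Cauchy–Schwarz, changing a random one of them changes $\mathbb Ef$ by

$$O\Big(a^{-1}\big(\textstyle\sum_j\eta_j\big)^{1/2}+D^{-2}\Big). \tag{11}$$

**Step 6: the exposed groups.** We have chosen $a-1$ groups uniformly and then added a random hidden one. Compare this with choosing $a$ groups uniformly. Given the number $x$ of chosen exposed groups, the two laws agree.

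For $\nu\le a/2$, the two hypergeometric laws of $x$ have likelihood ratio

$$\frac{a-\nu+x}{a-x}=1+\frac{2x-\nu}{a-x}.$$

Since $\mathbb E|2x-\nu|\lesssim\sqrt\nu$, their total variation distance is $O(\sqrt\nu/a)$. Add this to (11) and average using (9). ∎

### B.2 One Primitive Move

We use the notation of A.1. By (7), we may assume $t_{r^*}\ge C\lambda$.

**Lemma 4.** *We have*

$$|\varphi(W+\Delta)-\varphi(W)|\lesssim\max\sqrt{\frac\lambda{t_r\,(W(c)+1)}},$$

*where the maximum is over $1\le r\le r^*$ and non-zero $Z_{r-1}$-classes $c$ with $\Delta(c)\ne0$.*

*Proof.* The *leader* of a class is its first cell in the list $z_0,z_1,\dots$. Regard as *tokens* the $O(1)$ columns of $W$ counted by $\Delta^-$ and those of $W+\Delta$ counted by $\Delta^+$. We modify both tables in stages $r=1,\dots,r^*$.

Before stage $r$, every token sits at the leader of a $Z_{r-1}$-class. In each class $c$, the second table has $\Delta(c)$ more tokens than the first. Pair off tokens of the two tables that lie in the same class, and treat them from now on as ordinary columns. Every remaining token lies in a class with $\Delta(c)\ne0$.

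Move each remaining token from its cell $w$ to the leader $w'$ of its $Z_r$-class, unless $w'=w$. This can be done by a $Z_r$-exchange $B=(w,\dots)$, $B'=(w',\dots)$ whose other cells lie in $Z_r$. Pad both lists with all the cells of $Z_r$. All tables stay within $O(1)$ of $W$, and counts outside $Z_r$ change only when tokens move.

A moving token leads a non-zero $Z_{r-1}$-class $c$. Therefore

$$W(c)/N\le W_w\le\min(t_r,W_{w'}).$$

Lemma 3 applies with $t=t_r/2$ and $a=\max(1,\lfloor\theta W_w\rfloor)$, for a small constant $\theta$. It gives the stated bound for this exchange.

After stage $r^*$, the tokens of the two tables agree. The tables now differ by a bounded move supported on $Z_{r^*}$. One more padded exchange, with $a$ and $t$ both of order $t_{r^*}$, costs $O(\sqrt\lambda/t_{r^*})$. This is within the bound, because every non-zero $Z_{r^*-1}$-class has $W(c)\le Nt_{r^*}$. ∎

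### B.3 Proof of (4)

Sum Lemma 4 along the path, using (6). For fixed $Z$ and $c$, the steps with $\Delta(c)\ne0$ have distinct values of $W(c)$. These values lie between $X(c)$ and $Y(c)$, and there are at most $|X(c)-Y(c)|$ of them. Over these steps,

$$\sum(W(c)+1)^{-1/2}\le2\,\big|\sqrt{X(c)}-\sqrt{Y(c)}\big| .$$

Summing over the pairs $(Z,c)$ in (1) gives

$$|\varphi(X)-\varphi(Y)|\lesssim\sqrt\lambda\,\sum_{Z,c}\frac{|\sqrt{X(c)}-\sqrt{Y(c)}|}{\sqrt{n_Z(X)+n_Z(Y)}}\lesssim\sqrt{\lambda/\kappa}. \qquad ∎$$

## Appendix C. Arbitrary One-pass Sketches

### C.1 The Random Order

In each row, rank the non-zero letters by decreasing count $M_a$, breaking ties in a fixed way. The stream is a fixed sequence of *slots*, each labelled by a letter, divided into $|\Sigma|$ phases.

Phase $h<|\Sigma|$ has two halves. Each half has $\lfloor M_a/(2|\Sigma|)\rfloor$ slots for each of the $h$ most frequent letters. The last phase has all remaining slots, at least $M_a/|\Sigma|$ for each letter.

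Entries are assigned to the slots of their letter uniformly at random, independently across letters and rows. The sequence of slots depends only on the margins, so it is the same for all tables on the path.

**Lemma 5.** *Fix a letter and a set $J$ of its slots. Suppose $J$ and its complement among these slots each have at least $\ell b$ elements. Let $T$ be an $s$-bit function of the stream, and let $U$ be a uniformly random set of $b$ entries with this letter. Conditioning $U$ to land in $J$ changes the law of $T$ by $O(\sqrt{s/\ell})$ in total variation, on average over $U$.*

*Proof.* Let $S$ be the set of entries assigned to $J$. We must compare two laws of $(T,U)$: one with $U$ uniform in $S$, and one with $U$ independent of the stream.

Draw $b'$ from the hypergeometric law of $|U\setminus S|$ in the second case. Choose disjoint random sets $U_0,U_1\subseteq S$ and $U_2\subseteq S^c$, of sizes $b-b'$, $b'$ and $b'$. Then $U_0\cup U_1$ and $U_0\cup U_2$ realize the two laws.

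Choose $\ell$ disjoint such triples, with the same $b'$. Given all the sets $U_0$ and $U_1\cup U_2$, the $\ell$ splits into $U_1$ and $U_2$ are independent and uniform. Their mutual informations with $T$ sum to at most $s$. By Pinsker's inequality, interchanging $U_1$ and $U_2$ in one triple changes the joint law by $O(\sqrt{s/\ell})$. ∎

For large $\ell$ the lemma extends to $O(1)$ disjoint random sets. Treat them in turn, fixing the slots of the sets already treated.

### C.2 A Batch of Exchanges

**Lemma 6.** *Let $(B,B')$ be a $Z$-exchange and $n\ge1$. Let $V\ge nB$ be a table with $V_z\ge t$ for all $z\in Z$. Then*

$$|\varphi(V)-\varphi(V-nB+nB')|\lesssim\epsilon,\qquad\epsilon=(s^3n/t)^{1/6}.$$

*Proof.* We may assume that $\epsilon$ is small. Let $R=\lceil s/\epsilon^2\rceil$, and let $k$ be an odd integer of order $s^2/\epsilon^4$. Then $snk/t\lesssim\epsilon^2$.

**Step 1: two configurations.** Write $e(b_p')-e(b_p)=\sum_{z\ne0}\gamma_{p,z}e(z)$, with bounded integer coefficients and $z\in Z$. Since the margins agree, we can choose the coefficients at the last position so that $\sum_p\gamma_{p,z}=0$ for each $z$.

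We use the configurations of A.2 with each column replaced by a *bundle* of $n$ columns holding the same cell. Attach $|\gamma_{p,z}|+1$ blocks to $(p,z)$, each consisting of $k$ bundles. A low filling puts $z$ in a uniformly random $(k-1)/2$ of these bundles. A high filling uses $(k+1)/2$. The joint law of the two fillings is specified in Step 4.

The first configuration has $B$ at the positions and $\gamma_{p,z}^+$ high blocks at $(p,z)$. The second has $B'$ and $\gamma_{p,z}^-$ high blocks. Keeping one block low in both, they satisfy the hypotheses of Lemma 2. They also have equally many high blocks for each $z$.

Complete both with the same *ordinary* columns, and assign column IDs at random. This gives uniformly random matrices with tables $V$ and $V-nB+nB'$. Call the $O(nk)$ entries in positions and blocks *special*.

**Step 2: reduction to one phase.** A row with no active letter is the same in both matrices. Use the same order for it in both, and absorb its state into $f$.

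In any other row, let $h$ be the number of letters with count at least $t$. These include all active letters. Condition the order so that special entries with active letters land in phase $h$, and the other special entries among these $h$ letters land in the last phase. Entries with rarer letters automatically come after phase $h$.

Given the row, the special entries of each letter form a uniformly random subset of the prescribed size. By Lemma 5, the conditioning changes each expectation of $f$ by $O(\sqrt{snk/t})=O(\epsilon)$.

Let $\omega$ consist of the column IDs, the ordinary columns, and the streams outside the selected phases. The number of special entries of each active letter is the same in both matrices and does not depend on the fillings. The other special entries are identical. So we may use the same $\omega$ for both.

Given $\omega$, the function $f$ becomes a function $f_\omega$ of the states at the ends of the selected phases.

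**Step 3: sampling orders.** Fix a row $i$. Let $y$ be a row in the chain of swaps given by Lemma 2. Swaps preserve the letter counts. Let $P(y)$ be the law of the state at the end of the selected phase, given $\omega$, when the special entries of that phase are those of $y$.

Consider a swap $y\leftrightarrow y'$ using a block $\beta$ attached to $(p,z)$. On both sides, $\beta$ and $p$ together hold $n(k+1)/2$ entries, all with letter $z_i$. Condition these entries to land in the first half of the phase, and the other special entries of the phase to land in the second half. Let $Q_\beta(y)$ and $Q_\beta(y')$ be the resulting laws.

Such an order can be specified without knowing the fillings. Choose the required numbers of ordinary entries for the first half. Then choose a random ranking of all columns, and use it to order the entries of each letter within each half.

Draw $R$ independent samples of this kind for each block and each row in which the block has entries. Let $\hat Q_\beta(y)$ be the empirical law of the $R$ resulting states.

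**Step 4: coupling the fillings.** Let $O$ be the set of occupied bundles among the $k+1$ bundles of $\beta$ and $p$. Let $\tau(O)$ list the states at the middle of the selected phase, over all rows with $z_i\ne0$ and all samples for $\beta$. It has at most $mRs$ bits. It does not depend on the other blocks' fillings.

Take $O$ uniform among the sets of size $(k+1)/2$. Its entropy is at least $k+1-\log_2(k+2)$. By subadditivity of conditional entropy, the mutual informations between $\tau(O)$ and the $k+1$ membership bits sum to at most $mRs+\log_2(k+2)$.

The function $\tau$ does not involve the later phases. Given this function and the set of $k+1$ bundles, the position $p$ is therefore uniform among them. By Pinsker's inequality, the laws of $\tau(O)$ given $p\in O$ and given $p\notin O$ have expected total variation distance

$$O\Big(\sqrt{(Rs+\log(k+2))/k}\Big)=O(\epsilon).$$

The first condition makes the block a uniform low filling, and the second makes it a uniform high filling.

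Given $\omega$ and all the samples, couple the two fillings of each block so that the two values of $\tau$ agree as often as possible. Do this independently across blocks. When the values agree, the streams reach the same middle states and have identical second halves. Hence, except with probability $O(\epsilon)$,

$$\hat Q_\beta(y)=\hat Q_\beta(y')\quad\text{for every swap}. \tag{12}$$

Each single row $y$ uses only one filling from each block. Its fillings are therefore uniform and independent of $\omega$ and the samples. The same holds for each of the two matrices, as required in Steps 1 and 2.

**Step 5: following the chain.** For a signed measure $\mu$ on the states of row $i$, put

$$\|\mu\|=\max\Big|\sum_\sigma\mu(\sigma)\,f_\omega(\sigma,\text{other states})\Big| ,$$

where the maximum is over the at most $2^{(m-1)s}$ choices of the other states. By the independence just noted, Hoeffding's inequality and a union bound give

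$$\mathbb E\|\hat Q_\beta(y)-Q_\beta(y)\|\lesssim\sqrt{s/R}\le\epsilon .$$

For a single $y$, the construction is invariant under permutations of the column IDs. So, given the earlier phases and the set of entries in the selected phase, the sets conditioned in Step 3 are uniformly random disjoint subsets within each letter. Lemma 5, applied to this phase, gives

$$\mathbb E\|Q_\beta(y)-P(y)\|\lesssim\sqrt{snk/t}\lesssim\epsilon .$$

The same two bounds hold for $y'$. Together with (12), they give $\mathbb E\|P(y)-P(y')\|\lesssim\epsilon$ for each swap.

Each chain has $O(1)$ swaps. Given $\omega$ and the fillings, the rows are read in independent orders. Replacing the rows one at a time therefore changes $\mathbb Ef_\omega$ by $O(\epsilon)$ in total. ∎

### C.3 Proof of (5)

The path of A.1 consists of $O(1)$ batches, each repeating one primitive move some number $n$ of times. At the first table of a batch, apply Lemma 6 with $Z=Z_{r^*}$ and $t=t_{r^*}$. By (7), $n/t\lesssim1/\kappa_1$. Each batch thus changes $\varphi$ by $O((s^3/\kappa_1)^{1/6})$, and summing over the batches proves (5). ∎
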